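# A Counting Proof of the Switch Memory Guarantee for Randomized Service Function Chaining

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gushchin, Walid and Tang route traffic through middleboxes by solving a linear program and selecting paths independently at random. Their main theorem bounds the resulting overflow of switch memory, provided that each memory exceeds an explicit threshold logarithmic in the network size. Their proof relies on the Chernoff bound. We give a self-contained proof with the same hypotheses and constants. Removing one selected path gives a known recursion for the overflow probability, and pairing the factors of this recursion gives a closed-form bound. No exponential moment is used, and calculus is needed only in one line, to match the original form of the threshold. Their guarantee for links and middleboxes follows from the same bound.**

## I. Introduction

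In a software defined network, a path that carries traffic occupies rules in the switches it visits. A path that must pass through a chain of middleboxes may return to a switch, and then it occupies several rules there. Since switch memory is limited, only some of the available paths can be installed.

Gushchin, Walid and Tang [1] choose these paths by independent randomized rounding. Their main result, Theorem 1, concerns a network with $n$ nodes in which a path needs at most $\bar v$ rules in switch $v$. If every switch $v$ can store $\bar v(4+2\epsilon_0)\log n/\epsilon_0^2$ rules, then with probability at least $1-1/n$ no memory is exceeded by a factor greater than $1+\epsilon_0$. Their proof rescales the rule counts and quotes the Chernoff bound, which carries all of the difficulty.

Our aim is to prove this theorem from first principles with as little machinery as possible. The proof has the following features.

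- Independence is used once: whether a path is selected does not affect the load created by the other paths.
- The tail bound then follows by algebra, from the fact that a product of two nonnegative numbers is nonnegative.
- Unequal selection probabilities, unequal rule counts and all $\epsilon_0>0$ are treated together, with no loss in the constants.

The recursion in our first step, and the product obtained by iterating it, are due to Arratia and Baxendale [2]. Our contribution is to finish their argument by pairing the factors. This replaces the moment generating function or the Gamma function estimates through which they reach the Chernoff bound.

Section II recalls the model, and Section III contains the complete proof. Section IV compares it with earlier proofs, Section V gives credits, and Section VI concludes.

## II. Problem Formulation

### A. Network Resources and Commodities

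We use the model of [1]. The network is a directed graph $(V,E)$ with $n\ge2$ nodes and $E\subseteq V\times V$. Its nodes are divided into switches $V_S$ and middleboxes $V_M$. Switch $v$ can store $b(v)$ rules, link $e$ has capacity $c(e)$, and middlebox $m$ has capacity $g(m)$.

Each commodity $a_i$ has a demand $d_i$ and finitely many admissible paths, written $p\in a_i$. Together these paths form the set $\mathcal P$. A path uses each link and each middlebox at most once. It needs $v(p)$ rules in switch $v$, where $v(p)=0$ if it avoids $v$. We put

$$\bar v=\max_{p\in\mathcal P}v(p),\qquad c(p)=\min\Big\{\min_{e\in p}c(e),\ \min_{m\in p}g(m),\ d_i\Big\}\quad(p\in a_i).$$

A routing assigns a nonnegative flow to each path, and installs the rules of the paths with positive flow. All logarithms are natural.

### B. Routing via Linear Optimization and Randomization

The algorithm of [1] maximizes $D$ over variables $x(p)\in[0,1]$ subject to

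$$\forall v\in V_S:\quad\sum_{p}x(p)\,v(p)\le b(v),\tag{1a}$$

$$\forall e\in E:\quad\sum_{p:\,e\in p}x(p)\,c(p)\le c(e),\tag{1b}$$

$$\forall m\in V_M:\quad\sum_{p:\,m\in p}x(p)\,c(p)\le g(m),\tag{1c}$$

$$\forall a_i:\quad\sum_{p\in a_i}x(p)\,c(p)\ge D\,d_i.\tag{1d}$$

It then forms a random set $\hat{\mathcal P}$ by selecting each path $p$ independently with probability $x(p)$. We use only the feasibility of $(x,D)$.

## III. Analysis of the Randomized Routing Algorithm

The analysis has three steps. The first two prove the following bound for a single resource, and the third applies it to the network.

**Lemma 1** *Let $b,\bar w,\epsilon>0$, and give each path a weight $w(p)\in[0,\bar w]$ such that $\sum_p x(p)w(p)\le b$. If the paths are selected independently with probabilities $x(p)$, then the total weight $X$ of the selected paths satisfies*

$$\mathrm P\big[X\ge(1+\epsilon)b\big]\le(1+\epsilon)^{-\epsilon b/(2\bar w)}.$$

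### A. Step 1: Removing One Path

Let $X_p$ be the total weight of the selected paths other than $p$. It is independent of whether $p$ is selected, and $X-\bar w\le X_p\le X$. Hence, for every $t>0$,

$$\mathrm P[p\in\hat{\mathcal P},\ X\ge t]\le x(p)\,\mathrm P[X_p\ge t-\bar w]\le x(p)\,\mathrm P[X\ge t-\bar w].$$

Multiply by $w(p)$ and sum over $p$. The left side becomes $\mathrm E[X\cdot\mathbf 1_{X\ge t}]$, which is at least $t\,\mathrm P[X\ge t]$. Therefore

$$\mathrm P[X\ge t]\le\frac bt\;\mathrm P[X\ge t-\bar w].\tag{2}$$

### B. Step 2: Pairing the Thresholds

Let $t_j=(1+\epsilon)b-j\bar w$ and $k=\lfloor\epsilon b/\bar w\rfloor$, so that $t_0,\dots,t_k$ are all at least $b$. Applying (2) at these thresholds in turn, and bounding the last probability by $1$, gives

$$\mathrm P[X\ge t_0]\le\prod_{j=0}^{k}\frac b{t_j}.\tag{3}$$

Pair $t_j$ with $t_{k-j}$. Since $(t_j-b)(t_{k-j}-b)\ge0$,

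$$t_j\,t_{k-j}\ \ge\ b\,(t_j+t_{k-j}-b)\ =\ b\,(t_0+t_k-b)\ \ge\ b\,t_0 .$$

Multiplying (3) by the same inequality with its factors in reverse order, we get

$$\mathrm P[X\ge t_0]^2\le\prod_{j=0}^k\frac{b^2}{t_j\,t_{k-j}}\le\Big(\frac b{t_0}\Big)^{k+1}=(1+\epsilon)^{-(k+1)}.$$

As $k+1>\epsilon b/\bar w$, this proves Lemma 1. ■

### C. Step 3: Network Resource Constraints

To match the constants of [1], note that $4(1+u)\le(2+u)^2$, and so

$$\log(1+\epsilon)=\int_0^\epsilon\frac{du}{1+u}\ \ge\ \int_0^\epsilon\frac{4\,du}{(2+u)^2}=\frac{2\epsilon}{2+\epsilon}.\tag{4}$$

Under the hypotheses of Lemma 1, we therefore have

$$\mathrm P\big[X\ge(1+\epsilon)b\big]\le\exp\Big(-\frac{\epsilon^2}{2+\epsilon}\cdot\frac b{\bar w}\Big).\tag{5}$$

**Theorem 1** ([1, Theorem 1]) *Let $(x,D)$ be feasible for (1), and select each path $p$ independently with probability $x(p)$. Suppose that $\epsilon_0>0$ and that every switch $v$ satisfies*

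$$b(v)\ge\frac{\bar v\,(4+2\epsilon_0)\log n}{\epsilon_0^2}.\tag{6}$$

*Then, with probability at least $1-1/n$, every routing that uses only selected paths installs at most $(1+\epsilon_0)b(v)$ rules in every switch $v$.*

*Proof:* Any such routing installs at most $X=\sum_{p\in\hat{\mathcal P}}v(p)$ rules in $v$. If $\bar v=0$, it installs none. Otherwise apply (5) with $w(p)=v(p)$, $\bar w=\bar v$ and $b=b(v)$, as (1a) permits. By (6),

$$\mathrm P\big[X\ge(1+\epsilon_0)b(v)\big]\le e^{-2\log n}=n^{-2}.$$

A union bound over the at most $n$ switches completes the proof. ■

The second theorem of [1], whose proof is deferred there to an extended version, follows in the same way.

**Theorem 2** ([1, Theorem 2]) *Let $(x,D)$ be feasible for (1), and select each path $p$ independently with probability $x(p)$. Let $\hat\epsilon$ be the positive solution of $\hat\epsilon^2=3(2+\hat\epsilon)\log n$, and send $c(p)/(1+\hat\epsilon)$ units of flow along each selected path. Then:*

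- *all link capacities are respected with probability at least $1-1/n$;*
- *all middlebox capacities are respected with probability at least $1-1/n^2$;*
- *each commodity $a_i$ has expected flow at least $D\,d_i/(1+\hat\epsilon)$.*

*Proof:* Fix a link $e$. Let $w(p)=c(p)$ if $e\in p$, and $w(p)=0$ otherwise. Then $w(p)\le c(e)$, and the flow on $e$ is $X/(1+\hat\epsilon)$. If $c(e)=0$, this flow is zero. Otherwise (1b) lets us apply (5) with $\bar w=b=c(e)$, so $e$ is overloaded with probability at most

$$\exp\big(-\hat\epsilon^2/(2+\hat\epsilon)\big)=n^{-3}.$$

The same holds for a middlebox $m$, using $g(m)$ and (1c). Union bounds over at most $n^2$ links and at most $n$ middleboxes give the first two claims. The expected flow of $a_i$ is $\sum_{p\in a_i}x(p)c(p)/(1+\hat\epsilon)$, so (1d) gives the third. ■

Inequality (4) is needed only because of the form in which (6) is written. Using Lemma 1 directly in the proof of Theorem 1 gives the same conclusion, with no calculus, whenever every switch satisfies

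$$b(v)\ge\frac{4\bar v\log n}{\epsilon_0\log(1+\epsilon_0)}.$$

By (4), this condition is weaker than (6).

## IV. Evaluation

### A. Proofs Compared

A fair comparison must include the proof of the Chernoff bound that [1] quotes. We consider two earlier arguments that allow unequal weights and give the constants in (6).

The first is the exponential moment proof [3], [4], which is the simplest earlier proof that we know. In its shortest form, it applies Markov's inequality to $(1+\epsilon)^{X/\bar w}$, where the base comes from an optimization. It factors the expectation over all paths. It then estimates each factor using the convexity bound $(1+\epsilon)^y\le1+\epsilon y$ for $y\in[0,1]$, followed by $1+z\le e^z$. The result is

$$\mathrm P[X\ge(1+\epsilon)b]\le\Big(\frac{e^\epsilon}{(1+\epsilon)^{1+\epsilon}}\Big)^{b/\bar w},\tag{7}$$

and (4) converts this into (5).

The second is the product argument of [2]. It derives (3) from a size-biased coupling, and bounds the product by a ratio of Gamma functions using Hölder's inequality [2, Theorem 1.2]. It then reaches (7) through Gauss's integral formula for $(\log\Gamma)'$ [2, Lemma 8.1 and Proposition 8.1].

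### B. Results of the Comparison

All three proofs end with (4) and a union bound. Table I lists what each needs before that point.

TABLE I: Ingredients of the three proofs.

| Proof | Probabilistic part | Passage to a closed form |
|---|---|---|
| Exponential moment | Exponential transform with a tuned base, Markov's inequality, factorization of the mean | Convexity bound and $1+z\le e^z$ |
| Product argument of [2] | Recursion (2), from a size-biased coupling | Gamma function, Hölder's inequality, Gauss's formula |
| Section III | Recursion (2), from removing one path | $(t_j-b)(t_{k-j}-b)\ge0$ |

The exponential moment proof is itself short, and our saving over it is in ingredients rather than in lines. We work with the rule count itself, there is no parameter to choose, and one algebraic inequality replaces two analytic ones. The numerical bound in Lemma 1 is not new, since it also follows from (7) and (4). Both earlier proofs pass through the stronger bound (7), which Theorem 1 does not need.

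## V. Related Work

Randomized rounding is due to Raghavan and Thompson [5]. Cohen, Lewin-Eytan, Naor and Raz [6] applied it to forwarding tables of bounded size, and [1] treats middleboxes and repeated visits to a switch. The model, the algorithm and Theorems 1 and 2 all come from [1].

The work closest to our proof is that of Arratia and Baxendale [2], which builds on Ghosh and Goldstein [7]. For $b=\mathrm E[X]$, inequalities (2) and (3) are instances of their Lemma 2.1 and Theorem 1.1. Our Step 1 is their argument for an independent sum, written without the coupling. Inequality (4) is standard and also appears in the proof of their Lemma 4.1. The pairing in Step 2 is the classical device used to show that $(k!)^2\ge k^k$. We are not aware of an earlier application of it to (3), and this application is the only novelty that we claim.

Mulzer [8] surveys five proofs of the Chernoff bound. Products similar to (3) arise from counting subsets, as in Schmidt, Siegel and Srinivasan [9] and in Linial and Luria [10]. The latter treat unweighted indicators and finish with entropy estimates for binomial coefficients. Kuszmaul [11] and Har-Peled [12] give elementary arguments that lose constant factors in the exponent, so their bounds do not give Theorem 1 under condition (6).

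## VI. Conclusion

We proved the switch memory guarantee of [1] under its original hypotheses, without quoting any concentration inequality. Removing one path relates the overflow probabilities at two neighboring thresholds, and pairing the thresholds turns this relation into an exponential bound with the required constants. The same bound gives the guarantee for links and middleboxes.
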